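\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\title{A Short Proof of the Stability Bound for LSMC Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\NN}{{\mathbb{N}}}

\begin{document}

\maketitle

\begin{abstract}
Wei\ss{} and Nikoli\'{c} gave an explicit number of low-discrepancy scenarios which suffices for a regression on orthonormal functions to have condition number at most $\theta$. We obtain their theorem, with a better constant, by showing that a single function has negative sample mean. No eigenvalue inclusion theorem is needed. The quadrature estimate behind the result is proved in a few lines and in full generality, so that the whole argument rests on a telescoping sum and the Cauchy-Schwarz inequality.
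\end{abstract}

\section{Introduction}

In Least Squares Monte Carlo (LSMC), simulated values of an option or of an insurer's liabilities are regressed on functions $\varphi_1,\ldots,\varphi_m$ of $s$ risk drivers. The simulations are run at \textbf{outer scenarios} $t_1,\ldots,t_N \in [0,1)^s$. With the design matrix $X_{kj} = \varphi_j(t_k)$, the normal equations have the matrix
$$G = \tfrac{1}{N} X^TX.$$
Wei\ss{} and Nikoli\'{c} showed in \cite{WN18}, Theorem~3.1, that for orthonormal $\varphi_j$ and low-discrepancy scenarios an explicit condition on $N$ keeps the condition number of $G$ at most a prescribed $\theta>1$. They estimate every entry of $G-I$ by the Koksma-Hlawka inequality, enclose the spectrum in an interval around $1$ by Gershgorin's theorem, and take the quotient of the endpoints. Both theorems are quoted there without proof.\\[12pt]
For polynomial spaces, stability at low-discrepancy points had been studied earlier by Migliorati and Nobile \cite{MN15}, and for random points we refer to \cite{CDL13}. In this line of work one compares the sample mean of $p^2$ with its integral for all $p$ in the regression space. This again encloses the spectrum in an interval around $1$, compare the recent account in \cite{ASV26}, Propositions~1.1 and~2.1.\\[12pt]
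Most of the work behind the theorem of \cite{WN18} lies in the Koksma-Hlawka inequality \cite{Hla61}. Its standard proof uses multi-dimensional Abel summation, see \cite{Zar68} and \cite{KN74}, Chapter~2. The proof in \cite{AD15} rests on a correspondence between functions of bounded variation and signed measures. The approach through indicator functions of \cite{Har10} and \cite{PS15} reaches all functions of bounded variation by way of a uniform approximation theorem, \cite{APST17}, Theorem~4.2.\\[12pt]
This note shortens both parts of the argument. First, the goal is the sign of $\lambda_{\max}(G) - \theta\lambda_{\min}(G)$, and this number is the sample mean of one function whose integral is $1-\theta$. So the eigenvalues never have to be located. Second, we compare the scenarios with another \textit{finite} point set, a shifted lattice, for which the quadrature estimate is a finite computation. Averaging over the shift then produces the integral exactly. The devices used here are known individually and are credited where they occur.

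\section{Theoretical Background}

\paragraph{Condition number.} The matrix $G$ is symmetric and positive semi-definite. If its smallest eigenvalue $\lambda_{\min}$ is positive, then its \textbf{condition number} in the Euclidean norm is $\kappa(G) = \lambda_{\max}/\lambda_{\min}$.

\paragraph{Discrepancy.} For a finite list $P$ of points in $[0,1)^s$, write $E_Pf$ for the mean of $f$ over $P$, and $F_P(y)$ for the fraction of the points which lie in the box $[0,y] = [0,y_1] \times \ldots \times [0,y_s]$. The \textbf{star-discrepancy} of $P = (t_1,\ldots,t_N)$ is\footnote{The half-open boxes used in \cite{WN18} give the same supremum. For small $\varepsilon>0$, the box $\prod_j [0,\min(y_j+\varepsilon,1))$ contains the same points of $P$ as $[0,y]$, and its volume tends to $y_1\cdots y_s$. In the same way, a non-empty half-open box is approximated from inside by closed ones.}
$$D_N^* := \sup_{y \in [0,1]^s} \left| F_P(y) - y_1 \cdots y_s \right|.$$

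\paragraph{Hardy-Krause variation.} A \textbf{grid} is a product $\Gamma = \Gamma_1 \times \ldots \times \Gamma_s$ of finite sets with $\{0,1\} \subset \Gamma_j \subset [0,1]$. For $y \in \Gamma$ put
$$\Delta_j f(y) := \begin{cases} f(y) - f(y') & \text{if } y_j<1,\\ f(y) & \text{if } y_j = 1,\end{cases}$$
where $y'$ arises from $y$ by raising $y_j$ to the next element of $\Gamma_j$, and let $\Delta := \Delta_1 \cdots \Delta_s$. The \textbf{Hardy-Krause variation} of $f:[0,1]^s \to \RR$ is
$$V(f) := \sum_{\emptyset \neq U \subset \{1,\ldots,s\}} \ \sup_{\Gamma} \sum_{\substack{y \in \Gamma \\ \{j \,\mid\, y_j<1\} = U}} |\Delta f(y)|.$$
This is the usual sum of the Vitali variations of $f$ on the faces containing $\mathbf{1} = (1,\ldots,1)$. Directly from the definition, $V$ is a seminorm, and $\sum_{y \in \Gamma \setminus \{\mathbf{1}\}} |\Delta f(y)| \leq V(f)$ for every grid.

\paragraph{Koksma-Hlawka inequality.} We now prove the classical quadrature estimate. The telescoping identity below is standard, see \cite{Owe05}, and averaging a lattice rule over its shifts goes back to Cranley and Patterson \cite{CP76}. All integrals are taken over the unit cube.

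\begin{lem}[Koksma-Hlawka] \label{lem:KH}
If $f:[0,1]^s \to \RR$ is integrable and $V(f)<\infty$, then $\left| E_Pf - \int f \right| \leq V(f) D_N^*$.
\end{lem}

\begin{proof}
For $n \in \NN$ and $u \in [0,1)^s$, let $L$ consist of the points $(k+u)/n$ with $k \in \{0,\ldots,n-1\}^s$. Then $F_L(y)$ is a product of $s$ numbers in $[0,1]$, the $j$-th of which is within $1/n$ of $y_j$. Hence $|F_P - F_L| \leq D_N^* + s/n$.

Take a grid $\Gamma$ containing $P$ and $L$. Telescoping in each coordinate gives
$$f(x) = \sum_{y \in \Gamma,\ y \geq x} \Delta f(y) \qquad \text{for all } x \in \Gamma,$$
where $y \geq x$ is meant coordinatewise. Average this over $P$ and over $L$ and subtract. Since $F_P(\mathbf{1}) = F_L(\mathbf{1}) = 1$, we get
$$|E_Pf - E_Lf| = \Big| \sum_{y \in \Gamma \setminus \{\mathbf{1}\}} \Delta f(y) \big( F_P(y) - F_L(y) \big) \Big| \leq V(f) \Big( D_N^* + \frac{s}{n} \Big).$$
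The cubes $(k+[0,1)^s)/n$ tile $[0,1)^s$, so $\int E_Lf \,\mathrm{d}u = \int f$. The claim follows by integrating over $u$ and letting $n \to \infty$.
\end{proof}

\section{Regression design}

\paragraph{The main result.} Let $\varphi_1,\ldots,\varphi_m : [0,1]^s \to \RR$ be orthonormal in $L^2([0,1]^s)$. Thus
\begin{align} \label{eq:gram}
E_P(\varphi_i\varphi_j) = G_{ij} \qquad \text{and} \qquad \int \varphi_i\varphi_j = \delta_{ij}.
\end{align}
The functions need not be polynomials, or even continuous. As is implicit in \cite{WN18}, we only require that
$$V(\varphi)_{\max} := \max_{1 \leq i,j \leq m} V(\varphi_i\varphi_j)$$
is finite.

\begin{thm} \label{thm:main}
Let $\theta>1$ and let $t_1,\ldots,t_N \in [0,1)^s$ satisfy
\begin{align} \label{eq:cond}
m V(\varphi)_{\max} D_N^* < \frac{\theta-1}{\sqrt{1+\theta^2}}.
\end{align}
Then $X^TX$ is invertible and $\kappa(\tfrac{1}{N}X^TX) < \theta$. In particular, this conclusion holds whenever
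\begin{align} \label{eq:WN}
D_N^* \leq C \frac{(\log N)^s}{N} \qquad \text{and} \qquad \frac{(\log N)^s}{N} \leq \frac{\theta-1}{(1+\theta) C V(\varphi)_{\max} m}.
\end{align}
\end{thm}

The last assertion contains Theorem~3.1 of \cite{WN18}, where $V(\varphi)_{\max}$ is written $V(\varphi)$ in the statement. The discrepancy bound is needed only for the given $N$.

\begin{proof}
Let $a$ and $b$ be unit eigenvectors of $G$ for $\lambda_{\max}$ and $\lambda_{\min}$, and put
$$f := \sum_{i,j=1}^m c_{ij} \varphi_i\varphi_j \qquad \text{with} \qquad c_{ij} := a_ia_j - \theta b_ib_j.$$
By \eqref{eq:gram} we have $E_Pf = \lambda_{\max} - \theta\lambda_{\min}$ and $\int f = 1-\theta$. Because $\sum c_{ij}^2 = 1 + \theta^2 - 2\theta(a^Tb)^2 \leq 1+\theta^2$, the Cauchy-Schwarz inequality gives
$$V(f) \leq V(\varphi)_{\max} \sum_{i,j=1}^m |c_{ij}| \leq m V(\varphi)_{\max} \sqrt{1+\theta^2}.$$
Therefore Lemma~\ref{lem:KH} and \eqref{eq:cond} yield
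$$\lambda_{\max} - \theta\lambda_{\min} \leq 1 - \theta + m V(\varphi)_{\max} D_N^* \sqrt{1+\theta^2} < 0.$$
As $\lambda_{\max} \geq 0$, this proves both $\lambda_{\min}>0$ and $\kappa(G)<\theta$. Finally, \eqref{eq:WN} implies \eqref{eq:cond} since $\sqrt{1+\theta^2} < 1+\theta$.
\end{proof}

\paragraph{Summary and comparison.} The deduction in \cite{WN18} is itself short once its two quoted theorems are granted. The present proof differs from it in three respects:
\begin{itemize}
	\item the linear algebra: one inequality for one function replaces the entrywise estimates of $G-I$, Gershgorin's theorem, and the conversion of an enclosing interval into a bound for a quotient. The same inequality gives invertibility.
	\item the analysis: the quadrature estimate is proved from the definitions. It needs no Riemann integrability or Jordan decomposition of functions of bounded variation, no Stieltjes integral, and no approximation of $f$ by step functions.
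	\item the constant: an enclosure of the spectrum in $[1-r,1+r]$ can by itself certify $\kappa(G) \leq \theta$ only for $r \leq (\theta-1)/(\theta+1)$. In \eqref{eq:cond}, the threshold for $r = mV(\varphi)_{\max}D_N^*$ is larger by the factor $(1+\theta)/\sqrt{1+\theta^2}$, which tends to $\sqrt{2}$ as $\theta \to 1$. For $\theta=2$ the threshold rises from $1/3$ to $1/\sqrt{5}$.
\end{itemize}
Since \eqref{eq:cond} involves the scenarios only through $D_N^*$, we also recover the remark of \cite{WN18} that, for a fixed basis, $\kappa(\tfrac{1}{N}X^TX) \to 1$ along every uniformly distributed sequence.

\end{document}
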